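# LIPSCHITZ MODULUS OF CONIC AND CONVEX-COMPOSITE PROGRAMS WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite-dimensional problems of minimizing $f(x,\theta)+c'x+g(F(x,\theta)-b)$, where $f$ and $F$ are of class $C^2$, $g$ is any closed proper convex function, and $\theta$, $c$, $b$ are all perturbed. Assuming only that the stationary solution mapping has the Aubin property, we determine its exact Lipschitz modulus from $g$ and the derivatives of $f$ and $F$, up to order two, at the nominal point. Multipliers need not be unique. The general formula involves limits of solution operators of linear systems. For constraints given by symmetric cones, which include semidefinite and second-order cone constraints, we compute all these limits. The formula of Cánovas, Parra and Toledo [5] for fully perturbed linear programs is a particular case.

**Key words:** *Aubin property, Lipschitz modulus, composite optimization, semidefinite programming, degeneracy*

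**Mathematics Subject Classification:** *90C31, 49J53, 90C22, 90C05.*

## 1 Introduction

The aim of this paper is to compute the exact Lipschitz modulus of the solutions of an optimization problem whose constraints may be both nonpolyhedral and degenerate. The starting point is the theorem of Cánovas, Parra and Toledo [5, Thm. 4.1] on linear programs with all coefficients perturbed. It says that, whenever the argmin mapping has the Aubin property, its modulus is $(\|\bar x\|+1)\max_D\|\bar A_D^{-1}\|$, where $D$ ranges over the optimal bases. Keeping the Aubin property as the only stability hypothesis, we replace the orthant by an arbitrary closed proper convex function, and the linear data by $C^2$ data. The parameterization is arbitrary, provided that it includes the *canonical* perturbations $(c,b)$. For nonconvex problems the results concern stationary points.

The paper is organized as follows. Section 2 presents the model and the tools. Section 3 shows that, under the Aubin property, the data of nearby linearized problems can be replaced by the nominal data, with an error that is uniform even when these problems approach singularity (Theorem 3.4). Section 4 contains the formula for the modulus (Theorem 4.1). The operators in that formula are then identified with nested least-squares problems in two cases: any $g$, when the whole Jacobian of $F$ is perturbed (Theorem 4.5), and any parameterization, when $g$ describes equations and a symmetric cone (Theorem 4.6). An example with a continuum of multipliers closes the paper. We do not characterize the Aubin property itself. As Klatte and Kummer [12] showed, Lipschitz stability cannot in general be decided from finitely many derivatives at the nominal point. Theorem 4.1 shows that the modulus, when finite, is nevertheless determined by two of them.

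Exact moduli under canonical perturbations are known for linear programs [3], for finitely constrained convex programs under a Nürnberger-type condition [4], and for convex quadratic programs [2]. All these formulas rest on finite families of active indices. For nonpolyhedral problems, the Lipschitz behavior of the primal-dual pair is analyzed in [1, 6, 11]. That property forces the multiplier to be unique, which the hypothesis of [5] does not. Degenerate problems in which only $c$ varies are treated in [9, 14]. The Mordukhovich criterion [15, Thm. 9.40] and the theory of full stability [13] apply in great generality, but they use coderivatives for which, in degenerate problems, calculus rules often give only inclusions. We know of no earlier exact formula, in terms of the data, for degenerate semidefinite or second-order cone programs with perturbed constraints, even linear ones.

Two ingredients come from other work. Limits of Jacobians of the proximal mapping are used in the manner of Gfrerer and Outrata [10, 11]. Here, however, the linear systems must be solved *before* passing to the limit, since all the limiting systems may be singular. The link between widely separated weights and nested least squares, and the sensitivity of such problems to changes in the matrix, are known in numerical linear algebra; see Wei [17, 18].

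## 2 The Model and Preliminaries

We first describe the parametric problem, then recall some facts on Lipschitz behavior, and finally introduce the linearized optimality system.

### 2.1 The model

Consider the problems

$$P(\theta,c,b):\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x,\theta)+c'x+g(F(x,\theta)-b),\tag{2.1}$$

where $f:\mathbb R^n\times\mathbb R^q\to\mathbb R$ and $F:\mathbb R^n\times\mathbb R^q\to\mathbb R^m$ are $C^2$, $q\ge0$, and $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. The parameter is $p=(\theta,c,b)$. The parameter space and $\mathbb R^n$ carry arbitrary norms $\|\cdot\|$, and the same symbol denotes induced operator norms. Euclidean and spectral norms are written $|\cdot|$.

Put $\omega=(x,\theta)$ and $L(\omega,y)=f(\omega)+y'F(\omega)$. The *multiplier set* and the *stationary solution mapping* are

$$\Lambda(p,x):=\{y\in\partial g(F(\omega)-b)\mid \nabla_xL(\omega,y)+c=0\},\qquad \mathcal S(p):=\{x\mid\Lambda(p,x)\ne\emptyset\}.$$

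We also use

$$A(\omega):=\nabla_xF(\omega),\qquad B(\omega,y):=\nabla^2_{xx}L(\omega,y),$$

$$T(\omega,y)(\delta\theta,\delta c,\delta b):=\big(\delta c+\nabla^2_{x\theta}L(\omega,y)\delta\theta,\ \delta b-\nabla_\theta F(\omega)\delta\theta\big).$$

Throughout, $(\bar p,\bar x)\in\operatorname{gph}\mathcal S$ is fixed, $\bar\omega=(\bar x,\bar\theta)$, and

$$\bar z:=F(\bar\omega)-\bar b,\quad \Lambda:=\Lambda(\bar p,\bar x),\quad \bar A:=A(\bar\omega),\quad B_y:=B(\bar\omega,y),\quad T_y:=T(\bar\omega,y).$$

The *linear model* is the particular case

$$\text{minimize}\quad c'x+g(Ax-b),\qquad A\in\bar A+\mathcal A,\tag{2.2}$$

where $\mathcal A$ is a linear space of matrices. It is *fully perturbed* if $\mathcal A=\mathbb R^{m\times n}$, and $\mathcal S_{\bar A}$ denotes the solution mapping for $\mathcal A=\{0\}$. In (2.2) we fix a norm on $\mathbb R^m$ and take $\|p\|=\max\{\|A\|,\|c\|_*,\|b\|\}$, where $\|\cdot\|_*$ is the dual norm. In this model

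$$B_y=0,\qquad T_y\,\delta p=(\delta c+\delta A'y,\ \delta b-\delta A\,\bar x).$$

The setting of [5] is the fully perturbed linear model with $g$ the indicator function of $\mathbb R^m_-$ and the supremum norm on $\mathbb R^m$.

### 2.2 Aubin property and Lipschitz functions

The mapping $\mathcal S$ has the *Aubin property* at $(\bar p,\bar x)$ if there are $\kappa\ge0$ and open neighborhoods $U$ of $\bar x$ and $V$ of $\bar p$ such that

$$d(x,\mathcal S(\tilde p))\le\kappa\|\tilde p-p\|\quad\text{for all }p,\tilde p\in V,\ x\in\mathcal S(p)\cap U.\tag{2.3}$$

The infimum of such $\kappa$ is the *Lipschitz modulus* $\operatorname{lip}\mathcal S(\bar p,\bar x)$.

**Remark 2.1.** In (2.2), suppose that either $\mathcal S$ or the argmin mapping has the Aubin property at $(\bar p,\bar x)$. All nearby problems are then feasible, so $b\in\operatorname{int}(\operatorname{rge}A-\operatorname{dom}g)$ for $p$ near $\bar p$. By the subdifferential chain rule, the two mappings coincide near $\bar p$. Hence, for (2.2), our results are results on the argmin mapping.

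We use two standard consequences of Rademacher's theorem and the area formula [7, Ch. 3].

**Lemma 2.2.** *(i) A Lipschitz real function on an open ball whose derivative has norm at most $\lambda$ almost everywhere is $\lambda$-Lipschitz.*

*(ii) A locally Lipschitz map $\mathbb R^N\to\mathbb R^N$ sends null sets to null sets. It also sends the set where its derivative exists and is singular to a null set.*

### 2.3 The linearized optimality system

Let $Y(w):=w-\operatorname{prox}_g(w)$. By Minty's parameterization [15, Ch. 12], $w\mapsto(w-Y(w),Y(w))$ is a bijection from $\mathbb R^m$ onto $\operatorname{gph}\partial g$, with inverse $(z,y)\mapsto z+y$. The map $Y$ is nonexpansive and is the gradient of a convex function. It is therefore differentiable on a set $\Omega$ of full measure, where

$$Q(w):=\nabla Y(w)$$

is symmetric and satisfies $0\preceq Q(w)\preceq I$. Define the locally Lipschitz map

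$$\Phi(\omega,w):=\big(\theta,\ -\nabla_xL(\omega,Y(w)),\ F(\omega)-w+Y(w)\big).$$

Then $y\in\Lambda(p,x)$ if and only if $p=\Phi(\omega,w)$ and $y=Y(w)$ for some $w$, namely $w=F(\omega)-b+y$.

For $A\in\mathbb R^{m\times n}$ and symmetric matrices $B$ and $Q$, set

$$J(A,B,Q)(d,\xi):=\big(-Bd-A'Q\xi,\ Ad-(I-Q)\xi\big).$$

When $J(A,B,Q)$ is nonsingular, $R(A,B,Q)$ denotes the first $n$ rows of its inverse. Thus $J(d,\xi)=(v,u)$ gives $d=R(v,u)=R_1v+R_2u$. If $w\in\Omega$, then $\Phi$ is differentiable at $(\omega,w)$ and, for $\delta p=(\delta\theta,\delta c,\delta b)$,

$$\nabla\Phi(\omega,w)(d,\delta\theta,\xi)=\delta p\iff J\big(A(\omega),B(\omega,Y(w)),Q(w)\big)(d,\xi)=T(\omega,Y(w))\delta p.\tag{2.4}$$

We call the pair $(A,Q)$ *regular* if

$$\ker A'\cap\ker(I-Q)=\{0\}.$$

This means that $\xi\mapsto J(A,B,Q)(0,\xi)$ is injective. In particular, regularity is necessary for the nonsingularity of $J$, whatever $B$ is. A point $(\omega,w)$ is *regular* if $w\in\Omega$ and $(A(\omega),Q(w))$ is regular. No regularity is assumed at the nominal solution.

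## 3 Reduction to the Nominal Data

This section compares the linearizations at nearby regular points with those built from $\bar A$ and $B_y$. Continuity alone does not suffice, because $J^{-1}$ may be unbounded near a degenerate solution. We begin with three lemmas, of which the first is standard.

**Lemma 3.1.** *Let $\mathcal S$ have the Aubin property at $(\bar p,\bar x)$. If $(p^r,x^r)\to(\bar p,\bar x)$ and $y^r\in\Lambda(p^r,x^r)$, then $\{y^r\}$ is bounded and its cluster points belong to $\Lambda$.*

*Proof.* Since $\operatorname{gph}\partial g$ is closed, only boundedness needs proof. Suppose that, along a subsequence, $|y^r|\to\infty$ and $y^r/|y^r|\to\eta$. Stationarity gives $\bar A'\eta=0$. As $g$ is bounded below on bounded sets, the subgradient inequality gives $\eta'(z-\bar z)\le0$ for all $z\in\operatorname{dom}g$.

For small $t>0$, (2.3) provides $x_t\in\mathcal S(\bar\theta,\bar c,\bar b-t\eta)$ with $x_t-\bar x=O(t)$. Then $z_t:=F(x_t,\bar\theta)-\bar b+t\eta$ lies in $\operatorname{dom}g$, while $\eta'(z_t-\bar z)=t+o(t)>0$. This is a contradiction. □

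**Lemma 3.2.** *Assume (2.3), and let $(\omega,w)$ be regular, with $x\in U$ and $p:=\Phi(\omega,w)\in V$. Then the matrix $J$ in (2.4) is nonsingular, and*

$$G(\omega,w):=R\big(A(\omega),B(\omega,Y(w)),Q(w)\big)\,T(\omega,Y(w))$$

*satisfies $\|G(\omega,w)\|\le\kappa$. Moreover, for every $\delta p$ there are $x_t\in\mathcal S(p+t\,\delta p)$ with*

$$x_t=x+t\,G(\omega,w)\delta p+o(t)\quad\text{as }t\downarrow0.\tag{3.1}$$

*Proof.* First, $y:=Y(w)$ is the only element of the convex set $\Lambda(p,x)$. Indeed, if $y+\eta\in\Lambda(p,x)$, then $A(\omega)'\eta=0$ and $Y(w+t\eta)=y+t\eta$ for $t\in[0,1]$. Hence $Q(w)\eta=\eta$, and regularity gives $\eta=0$.

Fix $\delta p$. For small $t>0$, choose $x_t\in\mathcal S(p+t\,\delta p)$ with $\|x_t-x\|\le\kappa t\|\delta p\|+t^2$, and write $p+t\,\delta p=\Phi(x_t,\theta+t\,\delta\theta,w_t)$. The Aubin property also holds at $(p,x)$. Lemma 3.1, applied there, gives $Y(w_t)\to y$, and so $w_t\to w$. By differentiability,

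$$J(x_t-x,\ w_t-w)=t\,T\delta p+o(t+|w_t-w|),$$

where $T=T(\omega,y)$. Since $J(0,\cdot)$ is injective and $x_t-x=O(t)$, it follows that $w_t-w=O(t)$. Every cluster point $(d,\xi)$ of $(x_t-x,w_t-w)/t$ then satisfies

$$J(d,\xi)=T\delta p,\qquad\|d\|\le\kappa\|\delta p\|.$$

As $T$ is onto, the square matrix $J$ is nonsingular. The cluster point is therefore unique, with $d=G(\omega,w)\delta p$, which proves the remaining assertions. □

The next lemma is the central step. Its constant does not depend on $B$ or $Q$, and hence not on how close $J$ is to being singular.

**Lemma 3.3.** *Let $\mathcal U$ be a closed ball in a Euclidean space, let $\mathsf A$ be a $C^1$ map from a neighborhood of $\mathcal U$ to $\mathbb R^{m\times n}$, and let $\kappa_0>0$. There is a constant $C$ with the following property. Suppose that $B$ and $Q$ are symmetric and that*

$$|R(\mathsf A(\omega),B,Q)|\le\kappa_0\quad\text{whenever }\omega\in\mathcal U\text{ and }J(\mathsf A(\omega),B,Q)\text{ is nonsingular}.$$

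*If $J(\mathsf A(\cdot),B,Q)$ is nonsingular at one point of $\mathcal U$, then it is nonsingular on all of $\mathcal U$, and $R(\mathsf A(\cdot),B,Q)$ is $C$-Lipschitz on $\mathcal U$.*

*Proof.* We first show that the logarithmic derivative of $\det J$ with respect to $A$ involves only $R$. Let $J=J(A,B,Q)$ be nonsingular, and write

$$J^{-1}=\begin{pmatrix}R_1&R_2\\ Z_1&Z_2\end{pmatrix}.$$

If $J(d,\xi)=(v,u)$ and $J(\tilde d,\tilde\xi)=(\tilde v,\tilde u)$, then

$$\tilde d'v+\tilde u'Q\xi=-\tilde d'Bd-\tilde\xi'(I-Q)Q\xi=d'\tilde v+u'Q\tilde\xi.$$

Taking $u=0$ and $\tilde v=0$ yields $QZ_1=-R_2'$. By Jacobi's formula, the derivative of $\log|\det J|$ with respect to $A$ in a direction $E$ equals

$$\operatorname{tr}(R_2E)-\operatorname{tr}(Z_1E'Q)=2\operatorname{tr}(R_2E).\tag{3.2}$$

Let $\Delta(\omega):=\det J(\mathsf A(\omega),B,Q)$, and suppose $\Delta(\omega_0)\ne0$. By (3.2), the gradient of $\log|\Delta|$ is bounded, wherever $\Delta\neq0$ in $\mathcal U$, by a constant $C_1$ depending only on $\mathsf A$, $\mathcal U$ and $\kappa_0$. Along any segment in $\mathcal U$ starting at $\omega_0$, the function $\log|\Delta|$ would thus remain bounded up to a first zero of $\Delta$. So there is no zero, and

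$$C_2^{-1}\le\Delta(\omega)/\Delta(\omega_0)\le C_2:=\exp(C_1\operatorname{diam}\mathcal U),\qquad\omega\in\mathcal U.\tag{3.3}$$

Let $N(\omega)$ consist of the first $n$ rows of the adjugate of $J(\mathsf A(\omega),B,Q)$, so that $N=\Delta R$. By (3.3), the entries of $N/\Delta(\omega_0)$ are bounded by $\kappa_0C_2$. These entries and $\Delta/\Delta(\omega_0)$ belong to the space

$$\mathcal P:=\{(\pi\circ\mathsf A)|_{\mathcal U}\mid\pi\text{ is a polynomial of degree at most }n+m\}.$$

This is a finite-dimensional space of Lipschitz functions, independent of $B$ and $Q$. On it, the Lipschitz seminorm is at most a fixed multiple of the supremum norm. Hence $N/\Delta(\omega_0)$ and $\Delta/\Delta(\omega_0)$ have Lipschitz constants bounded independently of $B$ and $Q$. By (3.3), so does their quotient $R$. □

**Theorem 3.4.** *Let $\mathcal S$ have the Aubin property at $(\bar p,\bar x)$, and let $y\in\Lambda$. There are neighborhoods $\mathcal U$ of $\bar\omega$ and $\mathcal W$ of $\bar z+y$, and a constant $C$, such that the following holds for $\omega\in\mathcal U$ and $w\in\mathcal W\cap\Omega$, with $Q=Q(w)$ and $\tilde B=B(\omega,Y(w))$.*

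*(i) The pair $(A(\omega),Q)$ is regular if and only if $(\bar A,Q)$ is regular.*

*(ii) In that case all the operators below are well defined, and*

$$|R(\bar A,B_y,Q)|\le C,$$

$$|R(A(\omega),B_y,Q)-R(\bar A,B_y,Q)|\le C|\omega-\bar\omega|,$$

$$|R(A(\omega),\tilde B,Q)-R(A(\omega),B_y,Q)|\le C|\tilde B-B_y|.$$

*Proof.* Take $\kappa,U,V$ as in (2.3). Restricting the bound of Lemma 3.2 to $\delta\theta=0$ gives $\kappa_0>0$ such that $\tilde R:=R(A(\omega),\tilde B,Q)$ satisfies $|\tilde R|\le\kappa_0$ at all points covered by that lemma. Since $\Phi(\bar\omega,\bar z+y)=\bar p$, we can choose a closed ball $\mathcal U$ centered at $\bar\omega$ and a neighborhood $\mathcal W$ such that, on $\mathcal U\times\mathcal W$,

$$x\in U,\qquad\Phi(\omega,w)\in V,\qquad |E|\le\frac1{2\kappa_0},\quad\text{where }E:=B_y-\tilde B.$$

Let $(A(\omega),Q)$ be regular. The equation $J(A(\omega),B_y,Q)(d,\xi)=(v,u)$ is equivalent to $J(A(\omega),\tilde B,Q)(d,\xi)=(v+Ed,u)$. As $|\tilde R_1E|\le1/2$, it is uniquely solvable, and

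$$R(A(\omega),B_y,Q)=(I-\tilde R_1E)^{-1}\tilde R.$$

This operator has norm at most $2\kappa_0$ and differs from $\tilde R$ by at most $2\kappa_0^2|E|$.

Thus $J(A(\omega),B_y,Q)$ is nonsingular exactly when $(A(\omega),Q)$ is regular, and the hypothesis of Lemma 3.3 holds with bound $2\kappa_0$ for every $w\in\mathcal W\cap\Omega$. That lemma gives (i) and the second estimate in (ii). □

## 4 Lipschitz Modulus

Assume the Aubin property. For $y\in\Lambda$, let $\mathcal R(y)$ be the set of all limits

$$\lim_r R(\bar A,B_y,Q(w^r)),\qquad w^r\in\Omega,\quad w^r\to\bar z+y,\quad(\bar A,Q(w^r))\text{ regular}.\tag{4.1}$$

By Theorem 3.4, these operators are defined and bounded for large $r$. The set $\mathcal R(y)$ may be empty for some $y$. It depends on $f$ and $F$ only through $\bar z$, $\bar A$ and $B_y$.

**Theorem 4.1.** *If the stationary solution mapping $\mathcal S$ of (2.1) has the Aubin property at $(\bar p,\bar x)$, then*

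$$\operatorname{lip}\mathcal S(\bar p,\bar x)=\max\{\|R\,T_y\|\mid y\in\Lambda,\ R\in\mathcal R(y)\}.\tag{4.2}$$

*Proof.* To prove '$\ge$', let $R\in\mathcal R(y)$ be given by $\{w^r\}$, and let $\kappa>\operatorname{lip}\mathcal S(\bar p,\bar x)$. Since $\Phi(\bar\omega,w^r)\to\bar p$, Lemma 3.2 gives $\|G(\bar\omega,w^r)\|\le\kappa$ for large $r$. By Theorem 3.4, $G(\bar\omega,w^r)\to RT_y$. Hence $\|RT_y\|\le\kappa$.

For the converse, fix $\kappa,U,V$ as in (2.3), and let $\Sigma$ be the set of nonregular points $(\omega,w)$. At such a point either $w\notin\Omega$ or, by (2.4), $\nabla\Phi$ is singular. Lemma 2.2(ii) shows that $\Phi(\Sigma)$ is null. In view of (2.3), there are therefore regular points with $(\Phi(\omega,w),x)$ arbitrarily close to $(\bar p,\bar x)$. Define

$$\lambda:=\limsup\|G(\omega,w)\|\le\kappa,$$

the upper limit being taken over regular points with $(\Phi(\omega,w),x)\to(\bar p,\bar x)$.

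Choose a sequence $(\omega^r,w^r)$ realizing $\lambda$. By Lemma 3.1 we may assume that $w^r\to\bar z+y$ with $y\in\Lambda$. By Theorem 3.4, $(\bar A,Q(w^r))$ is regular for large $r$ and, along a subsequence, $G(\omega^r,w^r)\to RT_y$ for some $R\in\mathcal R(y)$. Thus $\lambda=\|RT_y\|$. It remains to show that $\operatorname{lip}\mathcal S(\bar p,\bar x)\le\lambda$.

Fix $\varepsilon>0$, and let $\mathbb B_\rho$ be the closed ball of radius $\rho$ centered at $\bar x$. Choose $\rho>0$ with $\mathbb B_{3\rho}\subset U$, and an open ball $V_0\subset V$ centered at $\bar p$, such that:

- $\|G(\omega,w)\|\le\lambda+\varepsilon$ at all regular points with $x\in\mathbb B_{3\rho}$ and $\Phi(\omega,w)\in V_0$;
- the sets $\Lambda(p,x)$ are uniformly bounded on $V_0\times\mathbb B_{3\rho}$ (Lemma 3.1);
- $d(\bar x,\mathcal S(p))<\rho$ for all $p\in V_0$.

The second condition makes $\mathcal S(p)\cap\mathbb B_{3\rho}$ closed. For $a\in\mathbb B_\rho$ and $p\in V_0$, the distance $\varphi_a(p):=d(a,\mathcal S(p))$ is less than $2\rho$, so it is attained in $\mathbb B_{3\rho}$. By (2.3), $\varphi_a$ is Lipschitz on $V_0$.

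Let $p\in V_0\setminus\Phi(\Sigma)$ be a point of differentiability of $\varphi_a$, and let $x\in\mathcal S(p)$ be nearest to $a$. Then $p=\Phi(x,\theta,w)$ for a regular point, and (3.1) gives

$$\varphi_a(p+t\,\delta p)\le\|a-x_t\|\le\varphi_a(p)+t(\lambda+\varepsilon)\|\delta p\|+o(t)$$

for every $\delta p$. By Lemma 2.2(i), $\varphi_a$ is $(\lambda+\varepsilon)$-Lipschitz on $V_0$. Taking $a\in\mathcal S(p)\cap\mathbb B_\rho$, with $p\in V_0$ now arbitrary, we obtain (2.3) with constant $\lambda+\varepsilon$. □

The hypothesis of the theorem cannot be read from the nominal derivatives. Consider the canonically perturbed problem of minimizing $x_1+x_2^2/2$ subject to $-x_1\le0$ and $-x_1+\beta x_2^4\le0$, at $\bar x=0$. The derivatives up to order two do not depend on $\beta$. For $\beta=0$ the solution $(\max\{-b_1,-b_2\},-c_2)$ is Lipschitz. For $\beta=1$, take $w=(1/2,1/2)$, so that $Q(w)=I$. The pair $(A(x),I)$ is regular exactly when $x_2\ne0$, and Theorem 3.4(i) rules out the Aubin property.

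The next two corollaries extend the two equalities of [5, Thm. 4.1].

**Corollary 4.2.** *In the linear model (2.2), with any $\mathcal A$, let $\mathcal S$ have the Aubin property at $(\bar p,\bar x)$. Put $\lambda_0:=\operatorname{lip}\mathcal S_{\bar A}((\bar c,\bar b),\bar x)$. Then*

$$\lambda_0\le\operatorname{lip}\mathcal S(\bar p,\bar x)\le\Big(1+\max\big\{\|\bar x\|,\ \max_{y\in\Lambda}\|y\|_*\big\}\Big)\lambda_0.$$

*If the model is fully perturbed and $R_1=0$ for all $R$ in (4.2), then $\operatorname{lip}\mathcal S(\bar p,\bar x)=(\|\bar x\|+1)\lambda_0$.*

*Proof.* The sets $\mathcal R(y)$ do not depend on $\mathcal A$. Theorem 4.1 with $\mathcal A=\{0\}$ gives $\lambda_0=\max\|R\|$, where $\|(v,u)\|=\max\{\|v\|_*,\|u\|\}$. The bounds follow from the expression of $T_y$.

For the last assertion, it suffices that $\delta b-\delta A\,\bar x$ fills the ball of radius $\|\bar x\|+1$ as $\delta A$ and $\delta b$ range over their unit balls. As in [5], take $\delta A=-\delta b\,a'$, where $\|a\|_*=1$ and $a'\bar x=\|\bar x\|$. □

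The factor $\|\bar x\|+1$ is not valid in general. For $n=m=1$, $g(z)=z^2/2$ and $(\bar A,\bar c,\bar b)=(1,0,1)$, the solution is $(Ab-c)/A^2$. Here $\bar x=1$ and $\lambda_0=2$, whereas the full modulus is $3$.

**Corollary 4.3.** *Let $g$ be the indicator function of $\{0\}^{m_0}\times\mathbb R_-^{m-m_0}$, and let $\mathcal S$ have the Aubin property at $(\bar p,\bar x)$. Let $\mathcal T$ consist of the sets $D$ of active indices such that $D$ contains all equations, the submatrix $\bar A_D$ has independent rows, and some (necessarily unique) $y_D\in\Lambda$ is supported in $D$. Then the inverses below exist, and*

$$\operatorname{lip}\mathcal S(\bar p,\bar x)=\max_{D\in\mathcal T}\|R_DT_{y_D}\|,\qquad R_D(v,u):=\begin{pmatrix}I&0\end{pmatrix}\begin{pmatrix}B_{y_D}&\bar A_D'\\ \bar A_D&0\end{pmatrix}^{-1}\begin{pmatrix}-v\\u_D\end{pmatrix}.$$

*In the fully perturbed linear model, with the supremum norm on $\mathbb R^m$, this value is $(\|\bar x\|+1)\max_{D\in\mathcal T}\|\bar A_D^{-1}\|$.*

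*Proof.* The matrix $Q(w)$ is the coordinate projector onto the set $D$ formed by the equations and the inequalities with $w_i>0$. For $w\in\Omega$ near $\bar z+y$, these are precisely the sets of active indices that contain the equations and the support of $y$. Regularity means that the rows of $\bar A_D$ are independent. The system $J(d,\xi)=(v,u)$ reduces to

$$B_yd+\bar A_D'\xi_D=-v,\qquad \bar A_Dd=u_D,$$

so Theorems 3.4 and 4.1 give the formula. If $B_y=0$, nonsingularity forces $|D|=n$ and $R_D(v,u)=\bar A_D^{-1}u_D$. Corollary 4.2 then applies. □

For $m_0=0$ the last assertion is [5, Thm. 4.1]. Indeed, by Carathéodory's theorem, every active set of size $n$ supporting a multiplier contains a member of $\mathcal T$, and so equals it. The case $m_0>0$ covers equations perturbed as equations, which [5, Section 1] singles out as needing a separate study.

We now evaluate the limits (4.1) in nonpolyhedral cases. A *hierarchy* is a tuple $\mathbf H=(P;H_1,\dots,H_k;H_0)$, $k\ge0$, where $P$ is an orthogonal projector and the $H_j$ are symmetric positive semidefinite $m\times m$ matrices. It is *admissible* if $\bar A'$ is injective on $\operatorname{rge}P$. Put

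$$N_0:=\ker P\bar A,\qquad N_j:=N_{j-1}\cap\ker H_j\bar A\quad(1\le j\le k),$$

and consider the linear system in $d$

$$\begin{aligned}&P(\bar Ad-u)=0,\\ &\bar A'H_j(\bar Ad-u)\perp N_{j-1},\qquad j=1,\dots,k,\\ &v+B_yd+\bar A'H_0(\bar Ad-u)\perp N_k.\end{aligned}\tag{4.3}$$

In words, one imposes the equations given by $P$, minimizes the residual successively with weights $H_1,\dots,H_k$, and takes a stationary point of a quadratic function on the remaining affine set. When (4.3) is uniquely solvable for all $(v,u)$, we write $d=R_{y,\mathbf H}(v,u)$.

We say that a sequence $\{Q^r\}$ *tends to* $\mathbf H$ if

$$Q^r=P+H^r(I+H^r)^{-1},\qquad PH^r=0,\qquad H^r=H^r_0+\sum_{j=1}^k\sigma_j^rH_j^r,$$

where:

- the $H_j^r$ are symmetric positive semidefinite and $H_j^r\to H_j$ for $0\le j\le k$;
- $\ker H_j^r=\ker H_j$ and $\sigma_j^r\to+\infty$ for $1\le j\le k$;
- $\sigma_{j+1}^r/\sigma_j^r\to0$ for $1\le j<k$.

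**Lemma 4.4.** *Let $\{Q^r\}$ tend to $\mathbf H$. If the operators $R(\bar A,B_y,Q^r)$ are well defined and bounded, then $\mathbf H$ is admissible, $R_{y,\mathbf H}$ is well defined, and $R(\bar A,B_y,Q^r)\to R_{y,\mathbf H}$.*

*Proof.* Admissibility holds because $(\bar A,Q^r)$ is regular and $\ker(I-Q^r)=\operatorname{rge}P$.

Let $J(\bar A,B_y,Q^r)(d^r,\xi^r)=(v,u)$. From $\bar Ad^r-u=(I-Q^r)\xi^r$ we get $P(\bar Ad^r-u)=0$ and $Q^r\xi^r=P\xi^r+H^r(\bar Ad^r-u)$. Therefore

$$h'\big(v+B_yd^r+\bar A'H^r(\bar Ad^r-u)\big)=0\quad\text{for all }h\in N_0.$$

Let $d$ be a cluster point of the bounded sequence $\{d^r\}$. For $h\in N_{j-1}$, the terms containing $H_1^r,\dots,H_{j-1}^r$ vanish. Dividing by $\sigma_j^r$ and passing to the limit gives the $j$-th condition in the second line of (4.3). For $h\in N_k$, passing to the limit directly gives the last line. Thus $d$ solves (4.3).

If $u=0$, induction on $j$ shows that every solution of (4.3) lies in $N_k$. A solution exists for each $v$, so the compression of $B_y+\bar A'H_0\bar A$ to $N_k$ is onto, and hence injective. The homogeneous system therefore has only the zero solution. This proves uniqueness, and with it the convergence of $\{d^r\}$. □

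Let $\mathcal H(y)$ be the set of hierarchies to which $O_r'Q(w^r)O_r$ tends, for some $w^r\to\bar z+y$ in $\Omega$ and some orthogonal matrices $O_r\to I$. This set depends only on $g$ and $(\bar z,y)$. For orthogonal $O$, the substitution $\xi\mapsto O\xi$ gives

$$R(\bar A,B,O'QO)(v,u)=R(O\bar A,B,Q)(v,Ou),\tag{4.4}$$

each side being defined whenever the other is.

**Theorem 4.5.** *Let $\mathcal S$ have the Aubin property at $(\bar p,\bar x)$. Suppose that the derivative of $A(\cdot)$ at $\bar\omega$ is onto $\mathbb R^{m\times n}$, as it is in the fully perturbed linear model. Then the operators below are well defined, and*

$$\operatorname{lip}\mathcal S(\bar p,\bar x)=\max\{\|R_{y,\mathbf H}T_y\|\mid y\in\Lambda,\ \mathbf H\in\mathcal H(y)\text{ admissible}\}.$$

*Proof.* Let $w^r\to\bar z+y$ in $\Omega$, with $(\bar A,Q(w^r))$ regular, and let $O_r\to I$ be orthogonal. By the submersion theorem, $O_r\bar A=A(\omega^r)$ for large $r$, with $\omega^r\to\bar\omega$. Theorem 3.4 and (4.4) show that both operators in

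$$R(\bar A,B_y,O_r'Q(w^r)O_r)-R(\bar A,B_y,Q(w^r))\tag{4.5}$$

are eventually defined and bounded, and that their difference tends to zero.

Let $\mathbf H\in\mathcal H(y)$ be admissible, with associated $w^r$ and $O_r$. Since $\ker(I-Q(w^r))=O_r\operatorname{rge}P$, the pair $(\bar A,Q(w^r))$ is regular for large $r$. By (4.5) and Lemma 4.4, $R_{y,\mathbf H}$ is well defined and belongs to $\mathcal R(y)$.

Conversely, let $R\in\mathcal R(y)$ be given by $\{w^r\}$. Along a subsequence, orthonormal eigenbases of $Q(w^r)$ converge. Let $O_r$ map the limit basis to the $r$-th one. Then $O_r\to I$, and the matrices $O_r'Q(w^r)O_r$ are diagonal in a fixed basis, with entries $q_i^r$.

We may assume that the set of indices with $q_i^r=1$ is constant; it defines $P$. For the other indices put $h_i^r=q_i^r/(1-q_i^r)$. We may also assume that each $h_i^r$, and each ratio of two divergent ones, converges in $[0,+\infty]$. The bounded $h_i^r$ define $H_0^r$. The divergent ones, grouped by order of growth, define the terms $\sigma_j^rH_j^r$. Thus $O_r'Q(w^r)O_r$ tends to some $\mathbf H\in\mathcal H(y)$. By (4.5) and Lemma 4.4, $\mathbf H$ is admissible and $R=R_{y,\mathbf H}$. Theorem 4.1 completes the proof. □

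For symmetric cones the hierarchies can be listed, and no condition on $A(\cdot)$ is needed. Let $\mathbb R^m=\mathbb R^{m_0}\times\mathbb V$, where $\mathbb V$ is a Euclidean Jordan algebra with cone of squares $K$. Let $g$ be the indicator function of $\{0\}\times(-K)$, so that $Y$ is the projection onto $\mathbb R^{m_0}\times K$. This covers any finite combination of equations, inequalities, second-order cone constraints and semidefinite constraints.

We recall some facts from [8, Chs. III–IV]. Every element of $\mathbb V$ can be written as $\sum_i\lambda_ie_i$ for a Jordan frame $(e_i)$. A frame determines mutually orthogonal Peirce projectors $P_{ij}=P_{ji}$. For real symmetric matrices, $e_i=a_ia_i'$ for an orthonormal basis $(a_i)$, and $P_{ij}$ projects onto the span of $a_ia_j'+a_ja_i'$. Each $e_i$ lies in a simple ideal, and the automorphisms of a simple ideal form a compact group of orthogonal maps acting transitively on its frames.

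By [16], a point $w$ with $\mathbb V$-component $\sum_i\lambda_ie_i$ belongs to $\Omega$ if and only if all $\lambda_i\ne0$. In that case $Q(w)=P+H(I+H)^{-1}$, where

$$P=P_{\rm eq}+\sum_{\substack{i\le j\\ \lambda_i,\lambda_j>0}}P_{ij},\qquad H=\sum_{\lambda_i>0>\lambda_j}\frac{\lambda_i}{|\lambda_j|}P_{ij},\tag{4.6}$$

and $P_{\rm eq}$ is the projector onto $\mathbb R^{m_0}$.

For $y\in\Lambda$, define a family $\mathcal E(y)$ of hierarchies as follows. Choose any frame in which the $\mathbb V$-component of $\bar z+y$ is $\sum_i\mu_ie_i$. If $\mu_i\ne0$, put $(\nu_i,\ell_i)=(\mu_i,0)$. If $\mu_i=0$, choose any $\nu_i\ne0$ and $\ell_i>0$. Set

$$P:=P_{\rm eq}+\sum_{\substack{i\le j\\ \nu_i,\nu_j>0}}P_{ij},\qquad H[s]:=\sum_{\substack{\nu_i>0>\nu_j\\ \ell_j-\ell_i=s}}\frac{\nu_i}{|\nu_j|}P_{ij}.$$

The corresponding hierarchy is $(P;H[s_1],\dots,H[s_k];H[0])$, where $s_1>\dots>s_k$ are the positive values of $\ell_j-\ell_i$ with $\nu_i>0>\nu_j$. Only the signs and the order of these differences matter, so finitely many vectors $\ell$ suffice.

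**Theorem 4.6.** *Let $g$ be the indicator function of $\{0\}\times(-K)$, with $K$ a symmetric cone. If $\mathcal S$ has the Aubin property at $(\bar p,\bar x)$, then the operators below are well defined, and*

$$\operatorname{lip}\mathcal S(\bar p,\bar x)=\max\{\|R_{y,\mathbf H}T_y\|\mid y\in\Lambda,\ \mathbf H\in\mathcal E(y)\text{ admissible}\}.$$

*Proof.* By Theorem 4.1, it suffices to show that these operators $R_{y,\mathbf H}$ form the set $\mathcal R(y)$.

Let $\mathbf H\in\mathcal E(y)$ be admissible. Define $w(t)$ by replacing the $\mathbb V$-component of $\bar z+y$ with $\sum_i\nu_it^{\ell_i}e_i$. As $t\downarrow0$, we have $w(t)\to\bar z+y$, and $Q(w(t))$ tends to $\mathbf H$ by (4.6). Admissibility makes $(\bar A,Q(w(t)))$ regular. Theorem 3.4 and Lemma 4.4 give $R_{y,\mathbf H}\in\mathcal R(y)$.

Conversely, let $R\in\mathcal R(y)$ be given by points $w^r$ with $\mathbb V$-components $\sum_i\lambda_i^re_i^r$. Passing to a subsequence, assume that the frames converge to a frame $(e_i)$, that $\lambda^r\to\mu$, and that each $\lambda_i^r$ has constant sign.

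We first show that the frame can be held fixed. Let $\mathcal G$ be the product of the automorphism groups of the simple ideals, acting trivially on $\mathbb R^{m_0}$. For large $r$, the elements $e_i^r$ and $e_i$ lie in the same ideal, so there is $O_r\in\mathcal G$ with $O_re_i=e_i^r$ for all $i$. Along a subsequence, $O_r$ converges to some $O$ fixing every $e_i$. Replacing $O_r$ by $O_rO^{-1}$, we may assume that $O_r=\exp X_r$, with $X_r\to0$ in the Lie algebra of $\mathcal G$.

The map $Y$ commutes with $\mathcal G$, so $Q(O'w)=O'Q(w)O$ for $O\in\mathcal G$ and $w\in\Omega$. Take $\mathcal W$ and $C$ from Theorem 3.4. Choose a closed ball $\mathcal X$ centered at zero in the Lie algebra such that $\exp(-X)w^r\in\mathcal W$ for all $X\in\mathcal X$ and all large $r$. By (4.4) and Theorem 3.4,

$$|R(\exp(X)\bar A,B_y,Q(w^r))|\le C$$

whenever $X\in\mathcal X$ and this operator is defined. It is defined at $X=0$. Hence Lemma 3.3 applies to $\mathsf A(X)=\exp(X)\bar A$, with a constant independent of $r$. Using (4.4) again, we conclude that, for $Q^r:=Q(O_r'w^r)$, the operator $R(\bar A,B_y,Q^r)$ is eventually defined and converges to $R$. The matrix $Q^r$ is given by (4.6) with eigenvalues $\lambda^r$ and the fixed frame $(e_i)$.

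It remains to replace the eigenvalues by powers of one variable. Put $a^r=(\log|\lambda_i^r|)_i$, and consider the finitely many linear forms

$$a_i,\qquad a_i-a_j,\qquad (a_i-a_j)-(a_{i'}-a_{j'}).$$

We may assume that $\psi(a^r)$ converges in $[-\infty,+\infty]$ for each such form $\psi$. Let $Z$ be the common kernel of the forms with finite limit, and write $a^r=\alpha^r+\zeta^r$ with $\alpha^r\in Z^\perp$ and $\zeta^r\in Z$. Those forms separate the points of $Z^\perp$, so $\alpha^r$ converges to some $\alpha$. For a sufficiently large $r_0$, each form with infinite limit has the sign of that limit at $\zeta^{r_0}$. With $\ell:=-\zeta^{r_0}$, we therefore have

$$\lim_{t\downarrow0}\psi(\alpha+\ell\log t)=\lim_r\psi(a^r)\quad\text{for all these forms }\psi.$$

Set $\nu_i:=\operatorname{sign}(\lambda_i^r)\exp\alpha_i$. The forms $a_i$ show that $(\nu_i,\ell_i)=(\mu_i,0)$ if $\mu_i\ne0$, and that $\ell_i>0$ otherwise. So the frame, $\nu$ and $\ell$ define some $\mathbf H\in\mathcal E(y)$.

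The other forms show that the weights $\lambda_i^r/|\lambda_j^r|$, and their mutual ratios, have the same limits as the weights $(\nu_i/|\nu_j|)t^{\ell_i-\ell_j}$ and their ratios. For each level $s_1,\dots,s_k$, choose one pair $(i,j)$ of that level and use $\lambda_i^r|\nu_j|/(|\lambda_j^r|\nu_i)$ as its scale $\sigma^r$. With these scales, $Q^r$ tends to $\mathbf H$. By Lemma 4.4, $\mathbf H$ is admissible and $R=R_{y,\mathbf H}$. □

The final example shows how a least-squares level of (4.3) enters the modulus.

**Example 4.7.** Let $n\ge2$ and $m\ge n+2$, and use Euclidean norms on $\mathbb R^n$ and $\mathbb R^m$. Split vectors of $\mathbb R^m$ as $u=(u_0,\hat u,\tilde u)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R^{m-n}$, and let $K=\{u\mid u_0\ge|(\hat u,\tilde u)|\}$. Consider the fully perturbed problem

$$\text{minimize }c'x\quad\text{subject to }b-Ax\in K,$$

with $\bar Ax=-(x,0)$, $\bar b=\bar A\bar x$ and $\bar c=(1,a)$, where $|a|<1$.

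We first check the Aubin property. For $A=\bar A$ and $c=(c_0,\hat c)$ near $\bar c$, the unique solution is

$$x=-(b_0,\hat b)+\frac{|\tilde b|}{\sqrt{c_0^2-|\hat c|^2}}\,(c_0,-\hat c),$$

which is locally Lipschitz. The map $(\Gamma,M)\mapsto\Gamma\bar AM$, with $\Gamma$ a Lorentz transformation and $M$ invertible, is a submersion at $(I,I)$. So every $A$ near $\bar A$ has this form, with factors depending smoothly on $A$ and $\Gamma K=K$. Then $\mathcal S(A,c,b)=M^{-1}\mathcal S_{\bar A}((M^{-1})'c,\Gamma^{-1}b)$, and $\mathcal S$ has the Aubin property.

The multipliers are the vectors $y=(1,a,\tilde y)$ with $|\tilde y|^2\le1-|a|^2$. At each of them, every ordinary limit $Q$ of the matrices $Q(w)$ has $\dim\ker(I-Q)\ge m-1>n$. Thus all limiting matrices $J(\bar A,0,Q)$ are singular.

A hierarchy in $\mathcal E(y)$ is admissible only when $|\tilde y|^2=1-|a|^2$ and $\nu_1>0>\nu_2$, where $e_1=y/2$; in all other cases $P=I$. For an admissible one, $P$ projects onto the span of $y$, $H_1$ is a positive multiple of $P_{12}$, and $H_0=0$.

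Write $u-\bar Ad=(\eta_0,\hat\eta,\tilde u)$. System (4.3) requires $\eta_0+a'\hat\eta+\tilde y'\tilde u=0$ and minimizes the distance from $(\hat\eta,\tilde u)$ to the line spanned by $(a,\tilde y)$. Its unique solution is $(\eta_0,\hat\eta)=\tau(-1,a)$ with $\tau=\tilde y'\tilde u/|\tilde y|^2$. Hence

$$R_{y,\mathbf H}(v,u)=-(u_0,\hat u)+\frac{\tilde y'\tilde u}{1-|a|^2}\,(-1,a).$$

This operator does not involve $v$, and its squared norm is $1+(1+|a|^2)/(1-|a|^2)$. Theorem 4.6 and Corollary 4.2 give

$$\operatorname{lip}\mathcal S(\bar p,\bar x)=(|\bar x|+1)\sqrt{\frac{2}{1-|a|^2}}.$$

With $\bar A$ and $\bar x$ fixed, the modulus thus takes a continuum of values as $\bar c$ varies, whereas in linear programming it takes only finitely many.
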